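# The Optimal Approximation Factor for Semi-Proper Learning of Multidimensional Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given samples from an arbitrary density $f$ on $[0,1)^d$, we want a small histogram whose $\ell_1$-error is at most $C\cdot\mathrm{OPT}_k+\varepsilon$, where $\mathrm{OPT}_k$ is the distance from $f$ to the $k$-histograms. Diakonikolas, Li and Schmidt state a guarantee of $C=11$ with nearly linearly many pieces. They leave the optimal constant open, the known lower bound being $2$.

We prove that with $k^{1+o(1)}$ pieces the optimal constant is exactly $3$ in every dimension $d\ge3$. This is also what $k$ pieces achieve, so the extra pieces do not help. On the line the optimal constant is $2$, and we show that in the plane it lies between $7/3$ and $8/3$ for expected error. We also show that factor $2+\gamma$ takes $k^{\Theta(\min\{d,1/\gamma^2\})}$ pieces, and $\Theta(k^d)$ pieces once $\gamma$ is small. The lower bounds are unconditional and hold for every finite sample size.

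## 1 Introduction

A histogram is both an estimate of a distribution and a summary of it. As an estimate, it should remain accurate when the data do not come from a histogram. As a summary, it should have few pieces. This paper is about the conflict between these two requirements.

Accuracy under misspecification is measured by the factor $C$ in a guarantee of the form $\|f-\hat h\|_1\le C\cdot\mathrm{OPT}+\varepsilon$. The minimum distance estimator achieves $C=3$ with a hypothesis from the model class [Yat85, DL01]. No estimator achieves $C<2$, even for univariate histograms [CDSS14]. For finite classes, factor $2$ is attainable if the output is unrestricted [BKM19, BBK+21], and recent work addresses its computational cost [KST26, AAC+26].

*Semi-proper* learners lie between these extremes. They compete with $k$-histograms but may use somewhat more than $k$ pieces. On the line this gives the full benefit of an unrestricted output, since flattening over $O(k/\varepsilon)$ intervals achieves factor $2$ (see [CDSS14]).

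### 1.1 Our Results: Pieces versus Approximation Factor

Diakonikolas, Li and Schmidt [DLS18] studied semi-proper learning in $d$ dimensions. Their main theorem states factor $11$ with $O_d(k\log^{d+1}(k/\varepsilon))$ pieces.¹ They remark that the optimal constant is unknown and is at least $2$. To our knowledge, no better lower bound was known in any dimension. We consider the following question:

> *How small can the approximation factor be if the hypothesis must be a small histogram?*

Call a learner semi-proper if, for each fixed $\varepsilon$, it outputs $k^{1+o(1)}$ pieces. Let $C_d$ be the infimum of the factors that semi-proper learners achieve in expected error. Thus $C_1=2$ and $C_d\le3$. Our main result determines $C_d$ from dimension three onward.

**Theorem 1.** *For every $d\ge3$, we have $C_d=3$. More precisely:*

*(a) If $d\ge3$ and $n\ge10$ is an integer, factor $3-16/n$ requires $\Omega(k^{1+1/(3n)})$ pieces.*

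*(b) If $d\ge4$, every factor $C<3$ requires $\Omega(k^{5/4})$ pieces.*

The plane behaves differently from both the line and higher dimensions.

**Theorem 2.** *For $d=2$, every factor $C<7/3$ requires $\Omega(k^2)$ pieces. For $0<\gamma\le1$, factor $8/3+\gamma$ is achievable with $O(k/\gamma^2)$ pieces. Hence $7/3\le C_2\le8/3$.*

Finally, we determine the cost of approaching factor $2$. Let $\alpha_d(\gamma)$ be the infimum of the exponents $\alpha$ for which factor $2+\gamma$ is achievable with $O(k^\alpha)$ pieces.

**Theorem 3.** *For all $d\ge1$ and $0<\gamma\le1$,*
$$\alpha_d(\gamma)=\Theta\big(\min\{d,\,1/\gamma^2\}\big),$$
*with absolute implied constants. If $\gamma\le\frac12(d+1)^{-3/2}$, then $\Theta(k^d)$ pieces are necessary and sufficient for factor $2+\gamma$.*

So a histogram learner whose factor is close enough to $2$ needs as many pieces as the full $k\times\cdots\times k$ grid.

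The lower bounds hold for a constant $\varepsilon$, unlimited computation and arbitrary box partitions, hierarchical or not. They also apply to learners with high-probability guarantees.

The upper bounds use $\widetilde O(dk/(\gamma\varepsilon)^2)$ samples, and we make no claim about their running time. As in [DLS18], their outputs need not integrate to one. All of them hold with high probability except the bound $8/3$, which we prove only in expectation. The exact value of $C_2$ remains open.

¹ We quote this guarantee as stated. Its proof splits a box into products of dyadic intervals of unequal lengths, whereas the hierarchy in [DLS18] contains only cells with the same level in every coordinate. A $2\times m$ strip needs $m/2$ such cells. Nothing below relies on that proof.

### 1.2 Our Techniques and Comparison to Prior Work

The statistical part of our lower bounds uses the hidden spikes of [CDSS14, BKM19]. The closest earlier result is due to Aamand, Aliakbarpour, Chen and Silwal [AACS26]. They take $n$ candidates that deviate from a common center on disjoint sets, and prove a lower bound of $3-2/n$ for learners that output a mixture of the candidates. Their center is the uniform density, which a histogram learner can simply output. We need many $k$-histograms that deviate from a center on nearly disjoint sets, while no histogram with far more pieces is appreciably closer to that center.

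Our center consists of $n$ families of thin, finely layered plates. Where two plates cross, one of them must be cut. We choose the scales so that all the cuts are affordable once any one family is deleted, and are unaffordable otherwise. Slicing an object into layers to make cuts expensive is an idea from lower bounds for binary space partitions [HST05]. Those bounds concern exact refinement by hierarchical partitions. To handle approximation by arbitrary partitions, we choose one random point in each family, in a correlated way, and show that a small histogram almost always errs near one of them.

The lower bounds in Theorems 2 and 3 use majorities of stripe patterns, together with an inequality that O'Donnell and Servedio proved for decision trees [OS07].

For the upper bounds we follow [BKM19] in seeking a function that is no farther than $f$ from any candidate, using tests derived from medians. A standard online prediction argument (see [CL06]) finds one that depends on few candidates. The planar bound also needs a sweep-line lemma: any $N$ rectangular partitions admit a linear-size partition in which each cell is crossed in each direction by at most $N/2$ of them.

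## 2 Preliminaries

A *box* is a product of half-open intervals. We write $|A|$ for the volume of a set $A\subseteq[0,1)^d$, $\|\cdot\|$ for the $\ell_1$-norm, and $\mathrm{frac}(t)$ for the fractional part of $t$.

### 2.1 Histograms and Problem Definition

Let $\mathcal P_K$ be the set of real functions that are constant on each box of some partition of $[0,1)^d$ into at most $K$ boxes. Let $\mathcal H_k$ be the set of probability densities in $\mathcal P_k$, and let $\mathrm{OPT}_k=\inf_{h\in\mathcal H_k}\|f-h\|$.

**Problem Statement.** A *$(C,\varepsilon,k,K)$-learner* is a possibly randomized algorithm that draws a fixed finite number of independent samples from $f$ and outputs $\hat h\in\mathcal P_K$. For every density $f$ it must satisfy
$$\mathbb E\|f-\hat h\|\le C\cdot\mathrm{OPT}_k+\varepsilon .$$

Factor $C$ is *achievable with $K(k,\varepsilon)$ pieces* if such a learner exists for all $k$ and $\varepsilon>0$. It *requires $\Omega(k^\alpha)$ pieces* if there are $\varepsilon,c>0$ such that, for all large $k$, every such learner has $K\ge ck^\alpha$. These constants may depend on $C$ and $d$.

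### 2.2 VC Theory

**Fact 4** (VC inequality, see [DL01]). *Let $\Phi$ be a class of $\{\pm1\}$-valued functions of VC dimension $V$. Let $\widehat{\mathbb E}$ denote the average over $s$ samples from $f$, and let $\Delta=\sup_{\phi\in\Phi}|\int\phi f-\widehat{\mathbb E}\phi|$. Then $\mathbb E\Delta=O(\sqrt{V/s})$, and $\Delta=O(\sqrt{(V+\log(1/\delta))/s})$ with probability at least $1-\delta$.*

## 3 Lower Bounds

### 3.1 Reduction to a Geometric Problem

**Definition 5.** A *$(k,K,a,b)$-obstruction* consists of a function $g$ with finitely many pieces and functions $h_1,\dots,h_n\in\mathcal P_k$, all with values in $[-1,1]$, such that
$$\frac1n\sum_i\|g-h_i\|\le a\qquad\text{and}\qquad\frac1n\sum_i\|h-h_i\|\ge b\quad\text{for all }h\in\mathcal P_K .$$

An obstruction remains one if we add dummy coordinates, because every slice of a function in $\mathcal P_K$ has at most $K$ pieces.

**Lemma 6.** *Let $C\ge1$ and $(C-1)a<b$. There is an $\varepsilon>0$, depending only on $C,a,b$, such that a $(k,K,a,b)$-obstruction rules out $(C,\varepsilon,k',K)$-learners for all $k'\ge2k$.*

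The proof is in Appendix A.1. Its hard densities are bounded by $2$, so an output clipped to $[0,2]$ always has error at most $2$ on them. The lemma therefore also rules out learners with additive error $\varepsilon/2$ and failure probability $\varepsilon/4$.

Each construction below has a parameter $m$ that ranges over the multiples of a constant. The values $a,b$ do not depend on $m$, while $k=O(m^p)$ and $K=\Omega(m^q)$ for some $p,q$. By Lemma 6, every factor $C$ with $(C-1)a<b$ then requires $\Omega(k^{q/p})$ pieces.

### 3.2 Warm-up: Majorities of Stripes

For odd $n$, let
$$\rho_n=2^{-(n-1)}\binom{n-1}{(n-1)/2}\ \ge\ \frac1{\sqrt{2n}} .$$
Let $\sigma$ be uniform in $\{\pm1\}^n$. The majority depends on $\sigma_i$ exactly when the other coordinates are tied, so
$$\mathbb E[\mathrm{Maj}(\sigma)\sigma_i]=\rho_n,\qquad\big|\mathbb E[\mathrm{Maj}(\sigma)\sigma_1\cdots\sigma_n]\big|=\rho_n. \tag{1}$$
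Both integrands are invariant under $\sigma\mapsto-\sigma$. Hence (1) also holds conditionally on $\sigma_n=-1$.

**Lemma 7.** *Let $\gamma>0$.*

*(i) Let $n\in\{d,d+1\}$ be odd. If $\gamma(1-\rho_n)<\rho_n/n$, then factor $2+\gamma$ requires $\Omega(k^d)$ pieces.*

*(ii) Let $n\le d$ be odd. If $\gamma<1/\sqrt{8n}$, then factor $2+\gamma$ requires $\Omega(k^{\lfloor n/8\rfloor+1})$ pieces.*

*Proof.* In (ii) we may assume $d=n$. Let $h_i(x)=(-1)^{\lfloor2mx_i\rfloor}$ for $i\le d$, and let $h_n\equiv-1$ if $n=d+1$. These functions lie in $\mathcal P_{2m}$. Put $g=\mathrm{Maj}(h_1,\dots,h_n)$. By (1), $\|g-h_i\|=1-\rho_n=:a$ for all $i$.

Fix $h\in\mathcal P_K$. Independently for each $i\le d$, choose $z_i^+$ uniformly from $\{t\in[0,1):\lfloor2mt\rfloor\text{ is even}\}$, and put $z_i^-=z_i^++1/(2m)$. Identify the set $\prod_i\{z_i^+,z_i^-\}$ with the cube $\{\pm1\}^d$. A uniform point of this random cube is uniform in $[0,1)^d$.

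A given interval contains exactly one of $z_i^+,z_i^-$ with probability at most $2/m$. Fix $0\le j<d$ and $\eta>0$, and suppose $K\le\eta\,m^{j+1}/4^d$. Take a union bound over the boxes of $h$ and the sets of $j+1$ coordinates. With probability at least $1-\eta$, the boxes of $h$ partition the cube into subcubes that each fix at most $j$ coordinates. Call such a cube *good*.

(i) Take $j=d-1$. On a good cube, $h$ is uncorrelated with $\sigma_1\cdots\sigma_d$. By (1), the average of $|h-g|$ over that cube is at least $\rho_n$. Since $g$ is the median of an odd number of values, pointwise
$$\sum_i|h-h_i|\ge\sum_i|g-h_i|+|h-g| .$$
So we have an obstruction with $b=a+(1-\eta)\rho_n/n$. For small $\eta$ this exceeds $(1+\gamma)a$.

(ii) Take $j=\lfloor n/8\rfloor$. Clipping $h$ to $[-1,1]$ only decreases its distances to the $h_i$, so we may assume $|h-\sigma_i|=1-h\sigma_i$. On a good cube, let $F$ be the set of coordinates fixed by the subcube containing $\sigma$, and let $X=\sum_{i\in F}\sigma_i$. Given the subcube, the other coordinates are independent and uniform. Hence
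$$n=\mathbb E\Big(\sum_i\sigma_i\Big)^2=\mathbb EX^2+\mathbb E(n-|F|),$$
so $\mathbb EX^2\le j$, and $\mathbb E[h\sum_i\sigma_i]=\mathbb E[hX]\le\sqrt j$. We obtain an obstruction with $b=(1-\eta)(1-1/\sqrt{8n})$. Since $a\le1-2/\sqrt{8n}$, we again have $b>(1+\gamma)a$ for small $\eta$. ∎

### 3.3 Crossing Plates in Three Dimensions

To approach factor $3$ we need $b/a$ close to $2$. The next lemma gives sufficient conditions.

**Lemma 8.** *Let $n\ge10$. Let $U_1,\dots,U_n$ and $O\subseteq\bigcup_iU_i$ be finite unions of boxes. Suppose that $|U_i|=v>0$ for all $i$, that the sets $U_i\setminus O$ are disjoint, and that $\sum_i|U_i\cap O|\le v/n$. Let $g_i:U_i\to\{\pm1\}$ have finitely many pieces. Assume:*

*(A) For each $j$ there is a $[-1,1]$-valued $h_j\in\mathcal P_k$ that, outside $O$, equals $g_i$ on $U_i$ for all $i\ne j$ and equals $0$ elsewhere.*

*(B) Every $h\in\mathcal P_K$ satisfies $\sum_i\int_{U_i}|h-g_i|\ge(1-10/n)v$.*

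*Then there is a $(k,K,a,b)$-obstruction with $a=(1+1/n)v$ and $b=(2-14/n)v>(2-16/n)a$.*

*Proof.* Let $g=g_i$ on $U_i\setminus O$, and $g=0$ elsewhere. Then $\|g-h_j\|\le v+|O|\le a$.

Let $h\in\mathcal P_K$, clipped to $[-1,1]$. On $U_i\setminus O$,
$$\frac1n\sum_j|h-h_j|=\frac{n-1}n|h-g_i|+\frac1n|h|\ \ge\ \frac{n-2}n|h-g_i|+\frac1n .$$
The last expression is at most $2$ on all of $U_i$. Integrating, summing over $i$ and using (B) gives
$$\frac1n\sum_j\|h-h_j\|\ge\Big(1-\frac2n\Big)\Big(1-\frac{10}n\Big)v+v-\frac{2v}n\ \ge\ b.\qquad∎$$

**The Construction.** Let $d=3$, and number the axes modulo $3$, so that $x_i$ makes sense for every integer $i$. Fix $n\ge10$, put $w=n^{-3}$, and let $m$ be a multiple of $2n^3$. For $1\le i\le n$ define
$$S_i=\{t\in[0,1):\mathrm{frac}(m^it)<w\},\qquad U_i=\{x:x_i\in S_i\}.$$
Thus $U_i$ consists of $m^i$ thin plates normal to axis $i$, and $|U_i|=w$.

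Membership in $U_i$ depends only on the $(i+1)$-st base-$m$ digit of $x_i$, so $|U_i\cap U_l|=w^2$ for $i\ne l$. Let $O$ be the set of points that lie in at least two of the $U_i$. Then $\sum_i|U_i\cap O|\le n^2w^2=w/n$.

We slice the plates into layers of alternating sign. Put
$$e_i=2i\ \ (i<n),\qquad e_n=2n-3,\qquad\theta_i=m^{e_i-1-3n},\qquad g_i(x)=(-1)^{\lfloor x_i/\theta_i\rfloor}.$$
The thickness $\theta_i$ is a power of $m$ and is at most $m^{-i-4}$. So each plate consists of an even number of whole layers.

We first show that any one family can be sacrificed to represent all the others.

**Lemma 9.** *Condition (A) holds with $k=(4n+64)m^{3n}$.*

*Proof.* Fix $j$. For $i\ne j$ let $V_i=U_i\setminus\bigcup_{l\in Y_i}U_l$, where
$$Y_i=\begin{cases}\{1,\dots,i-1\}&\text{if }i<j,\\ \{1,\dots,i-2\}\cup\{i+1\}&\text{if }j<i<n,\\ \{1,\dots,n-2\}&\text{if }j<i=n.\end{cases}$$

The sets $V_i$ are disjoint. Indeed, let $i<i'$ both differ from $j$. If $i'\ge i+2$ or $i'<j$, then $i\in Y_{i'}$. Otherwise $j<i$ and $i'=i+1\in Y_i$.

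Define $h_j=g_i$ on $V_i$, and $h_j=0$ elsewhere. Outside $O$ this is the required function. It remains to count its pieces.

Each $V_i$ is a product set. Along axis $i$ we removed only sets $S_l$ with $l<i$, which are unions of whole layers. So this factor consists of at most $1/\theta_i$ layers.

Along each of the other two axes, the factor consists of at most $2m^L$ intervals. Here $L$ is the largest element of $Y_i$ belonging to that axis, or $0$ if there is none. In the three cases, the two values of $L$ sum to
$$(i-1)+\max\{i-2,0\},\qquad(i+1)+\max\{i-4,0\},\qquad(n-2)+(n-4).$$
Each sum is at most $e_i-1$, where in the second case we use $i\ge2$. Hence $V_i$ splits into at most $4m^{e_i-1}/\theta_i=4m^{3n}$ boxes on which $h_j$ is constant.

The complement of $\bigcup_iV_i$ is a union of cells of the grid formed by the endpoints of the intervals of all the $S_l$. That grid has at most $(4m^n)^3$ cells. ∎

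Next we show that even with polynomially more pieces, the error is about the volume of one whole family.

**Lemma 10.** *Condition (B) holds for $K\le m^{3n+1}/n^9$.*

*Proof.* Fix $h\in\mathcal P_K$ and its partition, and put $T=n^2$.

In each plate of $U_i$, match the layers in consecutive pairs. This gives each point of $U_i$ a *partner* at distance $\theta_i$ along axis $i$, where $g_i$ has the opposite sign. Call a point of $U_i$ *resolved* if its partner lies in a different box of $h$. At an unresolved point and its partner, the values of $|h-g_i|$ sum to at least $2$. So $\int_{U_i}|h-g_i|$ is at least the volume of the unresolved points of $U_i$.

Choose $x$ uniformly in $[0,1)^3$. Let $I_i$ be the interval of the form $[cm^{-i},(c+1)m^{-i})$, with $c$ an integer, that contains $x_i$. Choose $s_i$ uniformly in $I_i\cap S_i$, and let $x^{(i)}$ be $x$ with coordinate $i$ replaced by $s_i$. Then $x^{(i)}$ is uniform in $U_i$. It therefore suffices to prove
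$$\Pr\big[x^{(1)},\dots,x^{(n)}\text{ are all resolved}\big]\le10/n. \tag{2}$$

Let $B_i$ be the box of $h$ containing $x^{(i)}$, and let $\ell_i(j)$ be its length along axis $j$. Consider two events.

*Event $E_1$: for some $i$, the point $x^{(i)}$ is resolved and $\ell_i(i-1)\,\ell_i(i-2)\le T^2m^{-e_i}$.*

A resolved point is within $\theta_i$ of one of the two faces of its box that are normal to axis $i$. In a box with such a small cross-section, these points occupy volume at most $2\theta_iT^2m^{-e_i}=2T^2m^{-3n-1}$. Hence
$$\Pr[E_1]\le nK\cdot2T^2m^{-3n-1}/w\le2/n .$$

*Event $E_2$: for some $i,j\in[n]$ with $|i-j|\in\{1,2\}$, we have $\ell_i(j)>Tm^{-j}$, but the side of $B_i$ along axis $j$ does not contain $I_j$.*

Given $B_i$, the coordinate $x_j=x_j^{(i)}$ is uniform on that side. The event requires it to be within $m^{-j}$ of an endpoint. Hence $\Pr[E_2]\le4n\cdot2/T=8/n$.

Suppose that neither event occurs and that all the $x^{(i)}$ are resolved. We derive a contradiction, which proves (2). First, for $i,j\in[n]$ with $|i-j|\in\{1,2\}$,
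$$\ell_i(j)\le Tm^{-j}\quad\text{or}\quad\ell_j(i)\le Tm^{-i}. \tag{3}$$
Otherwise, the side of $B_i$ along axis $j$ contains $I_j$, and the side of $B_j$ along axis $i$ contains $I_i$. Both boxes then contain the point obtained from $x$ by substituting both $s_i$ and $s_j$, so $B_i=B_j$. The side of this box along axis $i$ contains $I_i$, so the box contains the partner of $x^{(i)}$. This is impossible because $x^{(i)}$ is resolved.

Next we show by induction on $i\le n$ that
$$\ell_i(j)\le Tm^{-j}\quad\text{for }j\in\{i-2,i-1\}. \tag{4}$$
This is trivial when $j\le0$. When $j\ge1$, put $j'=2j-i\in\{j-2,j-1\}$. The axes $i$ and $j'$ are the two axes other than $j$. Since $j<n$ and $E_1$ does not occur,
$$\ell_j(i)\,\ell_j(j')>T^2m^{-2j}.$$
By induction $\ell_j(j')\le Tm^{-j'}$, so $\ell_j(i)>Tm^{-i}$. Now (3) gives (4).

For $i=n$, inequality (4) yields $\ell_n(n-1)\,\ell_n(n-2)\le T^2m^{-(2n-3)}=T^2m^{-e_n}$. So $E_1$ occurs, a contradiction. ∎

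The exponent gained here shrinks with $n$, because each family lives at its own scale. A fourth dimension lets all the families share one scale. We prove the following in Appendix A.2.

**Lemma 11.** *Let $d=4$, $n\ge10$ and $n\equiv1\pmod4$. For every multiple $m$ of $2n^4$, the hypotheses of Lemma 8 can be met with $v=n^{-8}$, $k=O_n(m^4)$ and $K=m^5/n^{10}$.*

## 4 Upper Bounds

### 4.1 Aggregating Few Histograms

Fix $0<\gamma\le1$. Put $r=4\lceil1/\gamma\rceil$, $t=r^2/2$ and $L=t+r/2$, so that $L$ is even.

Given a tuple $h_1,\dots,h_L\in\mathcal H_k$ and a point $x$, sort the values $h_i(x)$, breaking ties by index. Set $\phi_i(x)=1$ if $h_i(x)$ is in the upper half, and $\phi_i(x)=-1$ otherwise. Let $\Phi$ be the class of all functions $\phi_i$ arising in this way.

The restriction of $\phi_i$ to $s$ points is determined by $i$, the traces of $kL$ boxes, and the relative order of $kL$ numbers. So there are at most $L(s+1)^{2dkL}(kL)^{kL}$ restrictions, and $\Phi$ has VC dimension $O(dkL\log(dkL))$. By Fact 4, $\widetilde O(dk/(\gamma\varepsilon)^2)$ samples give $\mathbb E\Delta\le\varepsilon$.

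For $h\in\mathcal H_k$ define the score $u(h)=\sup_{\phi\in\Phi}\big(\int\phi h-\widehat{\mathbb E}\phi\big)$. Then
$$u(h)\le\|f-h\|+\Delta. \tag{5}$$
Let $\mathrm{med}$ be a pointwise median of a tuple. We have $\sum_i\phi_i\equiv0$ and $\phi_i\cdot(h_i-\mathrm{med})=|h_i-\mathrm{med}|$. Therefore
$$\sum_{i=1}^L\|h_i-\mathrm{med}\|=\sum_{i=1}^L\Big(\int\phi_ih_i-\widehat{\mathbb E}\phi_i\Big)\le\sum_{i=1}^Lu(h_i). \tag{6}$$

Choose $h_0\in\mathcal H_k$ with $u(h_0)\le\inf u+\varepsilon$. Applying (6) to $L/2$ copies each of $h_0$ and $h$ gives $\|h_0-h\|\le2u(h)+\varepsilon$. With (5), this recovers the classical guarantee
$$\|f-h_0\|\le3\,\mathrm{OPT}_k+2\Delta+\varepsilon. \tag{7}$$

The following procedure improves on $h_0$.

> **Algorithm 1.** Set $z_1(x,y)=\mathbf 1[h_0(x)>y]$ for $y\ge0$. For $j=1,2,\dots$:
>
> 1. Let $g_j(x)=\int_0^\infty z_j(x,y)\,dy$.
> 2. If $\|g_j-h\|\le(1+1/r)^2(u(h)+\varepsilon)$ for all $h\in\mathcal H_k$, return $g_j$.
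> 3. Otherwise let $h_j$ violate this inequality. Obtain $z_{j+1}(x,y)$ by moving $z_j(x,y)$ a distance $1/r$ toward $\mathbf 1[h_j(x)>y]$, unless the two are already equal.

**Lemma 12.** *Algorithm 1 returns a nonnegative $g\in\mathcal P_{k^t}$ such that, for all $h\in\mathcal H_k$,*
$$\|g-h\|\le(1+\gamma)\|f-h\|+2(\Delta+\varepsilon).$$

*Proof.* The inequality follows from (5) and the stopping rule, since $(1+1/r)^2\le1+\gamma\le2$. The function $g_j$ is constant on the common refinement of $h_0,\dots,h_{j-1}$, which has at most $k^j$ boxes. So it suffices to show that the algorithm stops by round $t$. Suppose it does not.

Fix $x$, $y$ and a bit $c$. Put $b_j=\mathbf 1[h_j(x)>y]$, $D_j=|z_j-c|$ and $\Psi_j=\sum_{i=1}^{rD_j}i/r$. If $b_j=c$, then $|z_j-b_j|=D_j=\Psi_j-\Psi_{j+1}$. If $b_j\ne c$, then $|z_j-b_j|=1-D_j$ and $\Psi_{j+1}-\Psi_j\le D_j+1/r$. Since $\Psi_1=\frac{r+1}2|b_0-c|$, summing gives
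$$\sum_{j=1}^t|z_j-b_j|\le\Big(1+\frac1r\Big)\Big(\sum_{j=1}^t|b_j-c|+\frac r2|b_0-c|\Big).$$

Let $\mathrm{med}$ be a median of $h_1,\dots,h_t$ together with $r/2$ copies of $h_0$. Take $c=\mathbf 1[\mathrm{med}(x)>y]$, integrate over $x$ and $y$, and apply (6). Using $u(h_0)\le u(h_j)+\varepsilon$ and $r/2=t/r$, we get
$$\sum_{j=1}^t\|g_j-h_j\|\le\Big(1+\frac1r\Big)\Big(\sum_{j=1}^tu(h_j)+\frac r2u(h_0)\Big)\le\Big(1+\frac1r\Big)^2\sum_{j=1}^t\big(u(h_j)+\varepsilon\big).$$
This contradicts the choice of the $h_j$. ∎

We can compress $g$ further without looking at the samples. Suppose that a possibly random function $H$ satisfies, for some $\lambda\le3$,
$$\mathbb E_H\|H-h\|\le\lambda\|g-h\|+O(\varepsilon)\quad\text{for all }h\in\mathcal H_k. \tag{8}$$
Then Lemma 12 and the triangle inequality give
$$\mathbb E\|f-H\|\le\big(1+(1+\gamma)\lambda\big)\mathrm{OPT}_k+O(\varepsilon). \tag{9}$$

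### 4.2 Compressing to a Grid

The next lemma adapts the usual flattening argument. Placing the grid at quantiles of the error makes its size independent of $\varepsilon$.

**Lemma 13.** *There is a deterministic $H$ with $(O(dk/\gamma))^d$ pieces that satisfies (8) with $\lambda=1+\gamma$.*

*Proof.* Let $h'\in\mathcal H_k$ minimize $\|g-h'\|$ up to $\varepsilon$, and put $q=\lceil4dk/\gamma\rceil$. Cut each axis at the coordinates of all faces of $h'$. Add at most $q$ further cuts on each axis, so that every slab carries at most a $1/q$ fraction of $\int|g-h'|$. Let $H$ be the average of $g$ on each grid cell.

Fix $h\in\mathcal H_k$. On a cell where $h$ is constant, $\int|H-h|\le\int|g-h|$. The other cells lie in at most $2dk$ slabs. On every cell $\int|H-g|\le2\int|g-h'|$, because $h'$ is constant there. Hence
$$\|H-h\|\le\|g-h\|+\frac{4dk}q\|g-h'\|\le(1+\gamma)\|g-h\|+\varepsilon.\qquad∎$$

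### 4.3 Compressing in the Plane

In this subsection $d=2$ and $N$ is even.

**Lemma 14.** *Let $h_1,\dots,h_N\in\mathcal P_k$. There is a partition of the square into at most $32Nk$ rectangles with the following property. For each cell $Q$, the functions can be split into two groups of size $N/2$ so that, inside $Q$, those in the first group depend only on $x_1$ and those in the second depend only on $x_2$.*

*Proof.* The rectangles of the $h_i$ have at most $4Nk$ corners, whose heights divide the square into horizontal bands. Call an open interval $I\subseteq(0,1)$ *light* in a band if at most $N/2$ of the partitions have a vertical side above $I$ inside that band.

We sweep upward and maintain a set of breakpoints, initially $\{0,1\}$. On entering a band, we insert the abscissae of all corners on its lower boundary. All intervals between consecutive breakpoints are now light. In the first band they contain no vertical side, and in later bands each vertical side they contain extends into the previous band.

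We then repeatedly delete a breakpoint if the merged interval would be light. At the end, every interval is light, but the interval spanned by any two neighbors is not.

The *events* at the current height are the corner abscissae and the deleted breakpoints. There are no more deletions than insertions, so there are at most $8Nk$ events in the whole sweep.

The *window* of an interval $I$ is the closure of the union of $I$ and its neighbors. If the window contains no event, then $I$ and its window are unchanged from the previous band, and we extend the cell of $I$ upward. Otherwise we start a new cell above $I$. Each event lies in at most four windows, so we create at most $32Nk$ cells.

Consider a cell $Q=I\times(y,y')$ with window $W$. There is no corner in $W\times(y,y')$, so any side that meets the interior of this region crosses it completely. No partition has both a vertical and a horizontal side there, since two of its rectangles would then overlap.

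Let $A_1$ be the set of partitions with a vertical side meeting $Q$. Let $A_2$ be the set of partitions with no horizontal side meeting $Q$. We have just seen that $A_1\subseteq A_2$, and $|A_1|\le N/2$ because $I$ is light.

If $I$ has a neighbor, then more than $N/2$ partitions have a vertical side in the interior of $W\times(y,y')$, so $|A_2|>N/2$. If $I$ has no neighbor, then $W=[0,1]$. A horizontal side meeting $Q$ would then end at a corner in $W\times(y,y')$, so $|A_2|=N$.

Take as the first group any set of size $N/2$ that contains $A_1$ and is contained in $A_2$. ∎

Let $G=\max g$, and let $\mathcal P_K^G$ be the set of functions in $\mathcal P_K$ with values in $[0,G]$.

**Lemma 15.** *For all $h_1,\dots,h_N\in\mathcal P_k^G$ there is $H\in\mathcal P_{32Nk}^G$ with $\sum_i\|H-h_i\|\le\frac53\sum_i\|g-h_i\|$.*

*Proof.* On each cell $Q$ of Lemma 14, let $H_0$ be a median of the random variable $h_i(x)$, where $i\in[N]$ and $x\in Q$ are uniform.

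Fix $Q$ and a threshold $y$. Let $M(x)=\frac1N\sum_i(2\cdot\mathbf 1[h_i(x)>y]-1)$. Put $\xi=\mathbb E|M|$ and $\mu=|\mathbb EM|$, for $x$ uniform in $Q$. By Lemma 14, $M=(R+R')/2$ for independent random variables $R,R'\in[-1,1]$. Since $|R+R'|\le1+RR'$,
$$2\xi\le1+\mathbb ER\cdot\mathbb ER'\le1+\mu^2 .$$
It follows that
$$(2\xi-1)(2-\xi)\le\mu. \tag{10}$$
This is clear for $\xi\le1/2$. For $\xi>1/2$, multiply the inequalities $\sqrt{2\xi-1}\le\mu$ and $\sqrt{2\xi-1}\,(2-\xi)\le\xi(2-\xi)\le1$.

Consider the probability that a given function and $h_i$ lie on different sides of the threshold at $x$. For $g$ it is at least $(1-\xi)/2$. For $H_0$ it equals $(1-\mu)/2$. For $h_j$, with $j$ independent and uniform, it equals $(1-\mathbb EM^2)/2\le(1-\xi^2)/2$. Inequality (10) rearranges to
$$\tfrac13(1-\mu)+\tfrac23(1-\xi^2)\le\tfrac53(1-\xi).$$

Let $H$ equal $H_0$ with probability $1/3$, and a uniformly random $h_j$ otherwise. Integrating over $y$ and summing over the cells, weighted by area, shows that the claimed inequality holds in expectation. So it holds for some outcome. ∎

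**Lemma 16.** *For $d=2$ there is a random $H$ with $O(k/\gamma^2)$ pieces that satisfies (8) with $\lambda=5/3+\gamma$.*

*Proof.* Let $N$ be the least even integer with $4/\sqrt N\le\gamma$. Let $\nu$ be any finitely supported distribution on $\mathcal P_k^G$, and put $A=\mathbb E_{h\sim\nu}\|g-h\|$. We first find $H\in\mathcal P_{32Nk}^G$ with $\mathbb E_\nu\|H-h\|\le\lambda A$.

Draw $h_1,\dots,h_N$ independently from $\nu$, and take $H$ from Lemma 15. Put $\hat A=\frac1N\sum_i\|g-h_i\|$, so that $\|H-g\|\le\frac83\hat A$. Let $F(x,y)=\nu\{h:h(x)\le y\}$, and let $\hat F$ be its empirical version. Pointwise,
$$\mathbb E_\nu\big(|H-h|-|g-h|\big)=\int_{g(x)}^{H(x)}(2F(x,y)-1)\,dy,$$
and the same identity holds for the empirical average with $\hat F$. Compare the two identities using $2|F-\hat F|\le N^{-1/2}+N^{1/2}(F-\hat F)^2$. This gives
$$\mathbb E_\nu\|H-h\|-A\le\frac23\hat A+\frac{8\hat A}{3\sqrt N}+\sqrt N\iint(F-\hat F)^2 .$$
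We have $\mathbb E\hat A=A$. The double integral has expectation $\frac1N\iint F(1-F)$, which is at most $\frac1N\iint\min\{F,1-F\}\le A/N$. So some outcome satisfies $\mathbb E_\nu\|H-h\|\le(5/3+4/\sqrt N)A\le\lambda A$.

The class $\mathcal P_k^G$ is a Lipschitz image of a bounded finite-dimensional set, so it has a finite $\varepsilon$-net. The previous paragraph applies to every distribution $\nu$ on this net. By the minimax theorem, there is a random $H\in\mathcal P_{32Nk}^G$ with $\mathbb E\|H-h\|\le\lambda\|g-h\|+\varepsilon$ for all $h$ in the net. The same holds on all of $\mathcal P_k^G$ with error $O(\varepsilon)$.

Finally, replacing $h\in\mathcal H_k$ by $\min\{h,G\}$ decreases $\|H-h\|$ and $\|g-h\|$ by the same amount. Since $\lambda\ge1$, (8) follows. ∎

### 4.4 Putting Everything Together

In each upper bound we rescale $\gamma$ and $\varepsilon$ by constant factors.

*Proof of Theorem 1.* Inequality (7) gives $C_d\le3$. Lemmas 8, 9 and 10 give obstructions with $k=O_n(m^{3n})$, $K=\Omega_n(m^{3n+1})$ and $b>(2-16/n)a$. Lemma 6 then proves (a), and letting $n\to\infty$ gives $C_d\ge3$. For (b), use Lemma 11 in place of Lemmas 9 and 10, with $n$ large enough that $3-16/n\ge C$. ∎

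*Proof of Theorem 2.* Apply Lemma 7(i) with $n=3$ and $\rho_3=1/2$. Its condition becomes $\gamma<1/3$, which is the lower bound. The upper bound follows from Lemma 16 and (9). ∎

*Proof of Theorem 3.* Taking $H=g$ in (9) gives $\alpha_d(\gamma)\le t=O(1/\gamma^2)$. Lemma 13 shows that $O(k^d)$ pieces suffice.

For the lower bound, Lemma 7(i) in dimension one, where $\rho_1=1$, gives $\alpha_d(\gamma)\ge1$. Lemma 7(ii) gives $\alpha_d(\gamma)\ge n/8$ for every odd $n\le d$ with $n<1/(8\gamma^2)$. Together these give $\alpha_d(\gamma)=\Omega(\min\{d,1/\gamma^2\})$.

Finally, if $\gamma\le\frac12(d+1)^{-3/2}$, then $\gamma<\rho_n/n$ for the odd $n\in\{d,d+1\}$. By Lemma 7(i), $\Omega(k^d)$ pieces are required. ∎

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 6

Compress $g,h_1,\dots,h_n$ into the half $x_1<1/2$ of the cube, and put their negatives on the other half. All these functions now have integral zero, and the $h_i$ lie in $\mathcal P_{2k}$. Both inequalities of Definition 5 still hold, as we see by applying them to each half. Let $a'=\frac1n\sum_i\|g-h_i\|\le a$.

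Choose $\beta<1/2$ so that $1/\beta$ is an integer and $(1-2\beta)b>(C-1)a$. Put
$$\tau=\beta/4,\qquad\varepsilon=\frac\tau2\big((1-2\beta)b-(C-1)a\big),\qquad p=1+\tau g,\qquad q_i=1+\tau h_i .$$
Suppose that a $(C,\varepsilon,k',K)$-learner exists and uses $s$ samples.

**The Hard Densities.** Partition the cube into cells of volume at most $\zeta$ on which $p$ and all the $q_i$ are constant. Split each cell into $1/\beta$ parts of equal volume. Choose one part of each cell uniformly and independently, and let $Z$ be their union. Choose $i\in[n]$ uniformly, and let
$$f=q_i+\beta^{-1}(p-q_i)\mathbf 1_Z .$$
We have $|f-q_i|\le1/2$, so $0\le f\le2$. Each cell has the same mass under $f$ as under $p$, so $f$ is a density. Also $\|f-q_i\|=\|p-q_i\|$ and $q_i\in\mathcal H_{2k}$. Hence $\mathbb E\,\mathrm{OPT}_{k'}\le\tau a'$.

**The Learner's Error.** With probability at least $1-s^2\zeta$, the samples $X_1,\dots,X_s$ fall in distinct cells. For such samples, average the likelihood $\prod_lf(X_l)$ over the choices made in the occupied cells. The result is $\prod_lp(X_l)$, regardless of $i$ and of the other choices. So, conditionally on these samples and on the output $\hat h$, the index $i$ and the choices in the unoccupied cells remain independent and uniform.

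At a point of an unoccupied cell,
$$\mathbb E_Z|f-\hat h|=(1-\beta)|q_i-\hat h|+\big|\beta(q_i-\hat h)+(p-q_i)\big|\ge(1-2\beta)|q_i-\hat h|+|p-q_i| .$$
In an occupied cell $|f-\hat h|\ge|q_i-\hat h|-1/2$, so the same bound holds after subtracting $1$. The occupied cells have total volume at most $s\zeta$.

Since $(\hat h-1)/\tau\in\mathcal P_K$, we have $\frac1n\sum_i\|q_i-\hat h\|\ge\tau b$. For small $\zeta$ we conclude that
$$C\tau a'+\varepsilon\ \ge\ \mathbb E\|f-\hat h\|\ \ge\ (1-s^2\zeta)\big(\tau a'+(1-2\beta)\tau b-s\zeta\big).$$
Letting $\zeta\to0$ gives $\varepsilon\ge\tau((1-2\beta)b-(C-1)a')\ge2\varepsilon$, a contradiction. ∎

### A.2 Proof of Lemma 11

Number the axes modulo $4$, and put $w=n^{-4}$ and $T=n^2$. For $1\le i\le n+1$ let
$$S_i=\{t\in[0,1):(i-1)w\le\mathrm{frac}(mt)<iw\}.$$
These sets are disjoint. Let $S$ be their union. For $1\le i\le n$ define
$$U_i=\{x:x_i\in S_i,\ x_{i+1}\in S_{i+1}\},\qquad g_i(x)=(-1)^{\lfloor x_i/\theta_i\rfloor+\lfloor2mx_{i+1}/w\rfloor},$$
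where $\theta_1=\theta_n=m^{-3}$, and $\theta_i=m^{-2}$ otherwise. Then $|U_i|=w^2=v$.

For $i<i'$, the sets $U_i$ and $U_{i'}$ can meet only if $i'=i+1$ or $i'\equiv i+2\pmod4$. Let $O$ be the set of points of $\bigcup_iU_i$ with at least three coordinates in $S$. It contains all these intersections, and $\sum_i|U_i\cap O|\le2n(n+1)wv\le v/n$.

**Condition (A).** Fix $j$. For $i\ne j$ let
$$V_i=\begin{cases}U_i&\text{if }i\in\{1,n\},\\ U_i\cap\{x_{i-1}\notin S\}&\text{if }1<i<j,\\ U_i\cap\{x_{i+2}\notin S\}&\text{if }j<i<n.\end{cases}$$

These sets are disjoint. If $i+1<j$, then $V_{i+1}$ avoids $U_i$. If $j<i<n$, then $V_i$ avoids $U_{i+1}$. If $i'\equiv i+2$, then points of $U_i\cap U_{i'}$ have all four coordinates in $S$. In that case one of $i,i'$ lies outside $\{1,n\}$, because $n\equiv1\pmod4$, and its set $V$ contains no such point.

Let $h_j=g_i$ on $V_i$, and $h_j=0$ elsewhere. Each $V_i$ needs at most $2m^4$ boxes. The remainder is a union of cells of a grid with $((n+2)m)^4$ cells. So $k=O_n(m^4)$.

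**Condition (B).** We follow the proof of Lemma 10. Pair consecutive layers of $U_i$ along both axis $i$ and axis $i+1$. Each point now has two partners, and we call it resolved if both lie in other boxes of $h$.

The pairings group the points of $U_i$ into $2\times2$ blocks. A box that contains more than one point of a block contains equally many points of each sign. So $\int_{U_i}|h-g_i|$ is again at least the volume of the unresolved points, and it suffices to prove (2).

Choose $x$ uniformly. Let $I_i$ be the interval $[c/m,(c+1)/m)$ that contains $x_i$. For $1\le i\le n+1$, choose $s_i$ uniformly and independently in $I_i\cap S_i$. Obtain $x^{(i)}$ from $x$ by substituting $s_i$ and $s_{i+1}$. It is uniform in $U_i$. Define $B_i$ and $\ell_i$ as before, and call a side *long* if its length exceeds $T/m$.

Let $E_1$ be the event that some $x^{(i)}$ is resolved and $\ell_i(i-1)\,\ell_i(i+2)\le T^2m^{-4}/\theta_i$. The resolved points of such a box have volume at most
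$$2\theta_i\cdot\frac wm\cdot\frac{T^2m^{-4}}{\theta_i}=2wT^2m^{-5}.$$
Hence $\Pr[E_1]\le2nKT^2/(wm^5)=2/n$.

Let $E_2$ be the event that some $B_i$ has a long side along an axis $l\in\{i-1,i+2\}$ that does not contain $I_l$. As before, $\Pr[E_2]\le2n\cdot2/T=4/n$.

Suppose that neither event occurs and that all the $x^{(i)}$ are resolved. Then every $B_i$ is long along axis $i-1$ or axis $i+2$, and $B_1$ and $B_n$ are long along both. Let $i<n$ be the largest index for which $B_i$ is long along axis $i+2$. Then $B_{i+1}$ is long along axis $i$.

Both boxes contain the point obtained from $x$ by substituting $s_i$, $s_{i+1}$ and $s_{i+2}$, so $B_i=B_{i+1}$. The side of this box along axis $i$ contains $I_i$, so the box contains a partner of $x^{(i)}$. This contradiction proves (2). ∎
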